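# Covariate-adjusted precision matrix estimation without the covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Gene networks are adjusted for genetic effects by regressing expression on genotype, and the guarantees for this approach require an accurate regression. We show that a well-connected network can be adjusted with no genotype data. The confounding may come from any number of loci, interactions or unmeasured regulators, provided that each gene is confounded with at most $g$ genes, whose identities are unknown. For bounded-degree networks with generic weights, vertex-cut conditions ensure that the adjusted precision matrix is identified by the covariance of expression alone and can be computed in polynomial time. For locally tree-like networks we determine the minimax rate up to logarithmic factors. It is $n^{-1/2}\min\{g,(gn)^{1/2}\}^{\alpha}$, where $\alpha$ is an explicit function of the smallest degree and the smallest partial correlation on an edge. The sample size needed to recover the graph is a power of $g$ with two phase transitions. When the interactions are strong, recovery is possible even if $g$ far exceeds the sample size.

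*Some key words:* Gaussian graphical model; Hidden confounding; Instrumental variable; Minimax rate; Pleiotropy.

## 1. Introduction

Two genes may be co-expressed because they interact or because they respond to the same genetic variant. To separate these explanations, Cai et al. (2013) studied the model $y=\Gamma x+z$, where $y$ contains $p$ expression levels, $x$ contains $q$ markers, and the precision matrix $\Omega$ of $z$ defines the network. They were concerned that a poor estimate of the genetic architecture would distort the network, and they named unmeasured regulators as a further source of correlation. Their estimator behaves as if $\Gamma$ were known when each gene has $O[\{n/\log(pq)\}^{1/2}]$ loci, all of them genotyped, with linear effects and a well-conditioned marker covariance. Yin & Li (2011) and Chen et al. (2016) also rely on estimating $\Gamma$. These results leave open whether the architecture has to be learned at all.

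Without covariates, one observes the sum of $\Omega^{-1}$ and an unknown confounding covariance. Chandrasekaran et al. (2012) treat a few hidden variables with widespread effects, whereas many loci with local effects give a sparse matrix of full rank. For diagonal confounding, Katiyar et al. (2019) recover trees up to exchanges of leaves with their neighbours. Zahin et al. (2022) recover the arrangement of the biconnected components of a general graph, but not the edges within them. Anandkumar & Valluvan (2013) allow hidden variables if the joint graph has no short cycles, a property that shared confounders can destroy. Closest to our model is that of Janzamin & Anandkumar (2014), who decompose a covariance into an inverse-sparse part and a sparse part. For identification they require the sparse part to have zero diagonal, to have prescribed signs, and to be supported on the strongest edges of the network.

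In this paper the sparse part has arbitrary support and signs. Dependence created by the network travels along paths and reaches many genes, while sparse confounding does not. Distant genes therefore serve as instruments, although neither the network nor the valid instruments are known. We obtain an identification theorem for general graphs, and matching upper and lower bounds, up to logarithmic factors, for locally tree-like graphs.

Several ingredients have earlier sources. Distant nodes are used as instruments in a known network by Bramoullé et al. (2009). The link between ranks and vertex cuts is developed by Ingleton & Piff (1973) and Sullivant et al. (2010). Identification through the sparsest vectors in a subspace appears in Spielman et al. (2012). Our second estimator uses the testing principle of Birgé (1983), and the lower bound uses moment matching as in Lepski et al. (1999).

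## 2. Covariate-adjusted precision matrix estimation from expression data

### 2·1. *Graphical model with unobserved covariates*

We observe $n$ independent copies of the centred vector
$$y=f+z,\qquad \operatorname{cov}(z)=\Sigma=\Omega^{-1},\qquad \operatorname{cov}(f)=\Phi, \tag{1}$$
where $f$ and $z$ are independent. The case $f=\Gamma x$ is the model of Cai et al. (2013), but $f$ may be any function of genotypes and other regulators. Let $S=n^{-1}\sum_k y_ky_k^{\rm T}$ and $\lambda=(\log p/n)^{1/2}$.

The graph $G$ has an edge $(i,j)$ if $\omega_{ij}\ne0$, and the signed graph also records the sign of $\omega_{ij}$. Write $d_i$ for the degree of gene $i$ and $\omega_i$ for column $i$ of $\Omega$. Put $B=(\omega_{ij}/\omega_{ii})$. For a set $W$ of genes, $\partial W$ is the set of its neighbours outside $W$, and $N[W]=W\cup\partial W$.

For a vector $w$, let $|w|_0$ be its number of nonzero entries and $|w|_{(k)}$ its $(k+1)$th largest absolute entry, taken to be zero if $k\ge p$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $|\cdot|_\infty$ are the spectral, Frobenius and elementwise maximum norms.

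*Condition* 1. Each row of $\Phi$ has at most $g$ nonzero entries, where $g\ge2$.

*Condition* 2. All degrees are at most $d$, and the eigenvalues of $\Omega$ lie in $[1/K,K]$, where $K>1$.

*Condition* 3. We have $\log p\le n$ and $E\exp\{y_i^2/(8K)\}\le2$ for all $i$.

Condition 1 limits the sharing of correlated effects between genes. It does not limit the number of loci per gene. The next condition is used only for the sharp rates.

*Condition* 4. All degrees are at least $b+1$, where $b\ge2$. Every edge has $|\omega_{ij}|\ge\kappa(\omega_{ii}\omega_{jj})^{1/2}$, where $0<\kappa<1/(2b^{1/2})$. Every cycle has length at least $C_0\log g$, for a sufficiently large constant $C_0$.

Constants $c,C,C_0,C_1,\ldots$ depend only on $d$, $K$, $b$ and $\kappa$.

Some connectivity is indispensable. If $N[i]$ is a clique, then
$$(\Sigma+se_ie_i^{\rm T})^{-1}=\Omega-s\omega_i\omega_i^{\rm T}/(1+s\omega_{ii})$$
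has the same graph as $\Omega$ for small $s$. The variance of $f_i$ is then not identified.

### 2·2. *Estimation by trimmed neighbourhood search*

Since $\operatorname{cov}(y)\omega_i=e_i+\Phi\omega_i$, each column of $\Omega$ is a sparse vector that $\operatorname{cov}(y)$ maps to a sparse vector. We search for such vectors. Fix an integer $r\ge1$ and a threshold $\tau$, and put
$$k=r+(d+1)g,\qquad m=r+2(d+1)g+1 .$$
A set $A$ of at most $d+1$ genes is *tight* if some vector $v_A$ supported on $A$ satisfies
$$|v_A|_\infty=1,\qquad |Sv_A|_{(k)}\le\tau. \tag{2}$$

*Step* 1. Discard every gene $j$ for which $\{j\}$ is tight. Only sets of remaining genes are considered from now on.

*Step* 2. Retain a tight set $A$ if no other set $A'$ with $|A'|\le|A|$ and $|A'\setminus A|\le1$ is tight.

*Step* 3. If $p$ sets are retained, assign them distinct centres $i(A)$ so as to maximize $\prod_A|(v_A)_{i(A)}|$. Let $\tilde G$ join each centre to the rest of its set, and let row $i(A)$ of $\tilde B$ be $v_A^{\rm T}/(v_A)_{i(A)}$. Let $\tilde s_i$ minimize $|Se_i-s\tilde B^{-1}e_i|_{(g)}$ over $s$, and set $\tilde\Omega=\operatorname{diag}(\tilde s_i)^{-1}\tilde B$.

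To decide (2), fix one coordinate of $v_A$ at 1 and inspect the vertices of an arrangement of $O(p)$ hyperplanes in dimension at most $d$. The centres solve a linear assignment problem. The procedure thus takes $p^{O(d)}$ operations, whatever the value of $g$.

### 2·3. *Estimation by pooled instruments*

The first estimator uses only covariances that individually exceed the noise level. The second pools covariances below that level.

Let $\Theta_g$ be the set of pairs $(\Omega,\Phi)$ that satisfy Conditions 1, 2 and 4 and $0\preceq\Phi\preceq KI$. Statements over $\Theta_g$ refer to $y\sim N(0,\Sigma+\Phi)$ with $\log p\le n$. Define $\rho\in(0,b^{-1/2})$, $\beta>1/2$ and $\alpha>0$ by
$$\kappa=\frac{\rho}{1+b\rho^2},\qquad \rho=b^{-\beta},\qquad \alpha=\min(\beta,\,2\beta-1). \tag{3}$$
Take $r=d$ and $h=\min(g,g^{1/2}/\lambda)$. Let $M=b^{R-1}$ be the smallest power of $b$ that is at least $2m$ if $\beta\ge1$, and at least $2mh^2/g$ if $\beta<1$.

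Consider a signed graph $G'$ that meets the degree and cycle requirements of $\Theta_g$. Each directed edge defines an *instrument* $t\in\{0,\pm1\}^p$ as follows. Among the endpoints of paths of length $R$ that start with this edge, take the $M$ with the smallest labels. At such an endpoint $l$, let $t_l$ be $(-1)^R$ times the product of the edge signs along the path. Set $t_l=0$ elsewhere. Call $G'$ *admissible* if $t^{\rm T}St\le4KM$ for all its instruments.

For a matrix $\Delta$, let $\phi_j(G',\Delta)$ be the maximum of $|t^{\rm T}\Delta e_j|$ over the instruments of $G'$. Let $D(G',G'')$ be the number of genes whose signed neighbourhoods differ in the two graphs.

The estimator $(\hat\Omega,\hat\Phi)$ is any element of $\Theta_g$ whose signed graph $\hat G$ is admissible and whose residual $\hat\Delta=S-\hat\Omega^{-1}-\hat\Phi$ satisfies
$$|\hat\Delta|_\infty\le C_1\lambda,\qquad \sum_{j\in J}\phi_j(G',\hat\Delta)\le C_1\{|J|+D(G',\hat G)\}M^{1/2}\lambda \tag{4}$$
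for every set $J$ of genes and every admissible $G'$. Here $C_1$ is a sufficiently large constant. If there is no such element, take any element of $\Theta_g$. This estimator involves an exhaustive search.

## 3. Rates of convergence of the estimators

### 3·1. *General networks*

A nonempty set $A$ of at most $d+1$ genes is *blocked* if
$$|A\cap N[W]|>|\partial W|\quad\text{for some } W \text{ with } |W|\le r, \tag{5}$$
and is *free* otherwise. The strength of the instruments is measured by
$$\mu=\min\{|\Sigma v|_{(m)}:\ |v|_\infty=1,\ v\text{ is supported on a free set}\}.$$

A component of $G$ is *small* if it has at most $r$ genes. A gene $i$ outside the small components is *well connected* if $|\partial W|>d_i$ for every set $W\ni i$ that avoids the small components and has $2\le|W|\le r+1$. Thus its neighbours form the unique smallest local cut around it.

**Theorem 1.** *Suppose that Conditions 1–3 hold, that $\tau=C_2\lambda$ with $C_2$ sufficiently large, and that $\lambda\le c\mu$ with $c$ sufficiently small. With probability $1-O(p^{-1})$:*

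(i) *every retained set $A$ equals $N[i]$ for some gene $i$, and $|v_A/(v_A)_i-\omega_i/\omega_{ii}|_\infty\le C\lambda/\mu$;*

(ii) *$N[i]$ is retained for every well-connected gene $i$;*

(iii) *if all genes are well connected, then $\tilde G=G$ and $\|\tilde B-B\|_2\le C\lambda/\mu$; if also $\lambda\le c\mu^2$, then $\|\tilde\Omega-\Omega\|_2\le C\lambda/\mu^2$.*

Parts (i) and (ii) allow leaves, cliques and isolated genes. The procedure may report nothing in such regions, but it reports no false neighbourhood. When $\mu$ is bounded below, part (iii) gives the usual rate $(\log p/n)^{1/2}$ of the unconfounded problem. The next result shows that $\mu>0$ is typical.

**Theorem 2.** *Let $G$ have degrees at most $d$. Suppose that every connected set $W$ with $|W|\le m$ and $|\partial W|\le d$ has $|W|\le r/(d+1)$. Then $\mu>0$ for Lebesgue almost every positive-definite $\Omega$ with graph $G$. For such $\Omega$, if all genes are well connected, the procedure of §2·2 with $S=\operatorname{cov}(y)$ and $\tau=0$ returns $\Omega$ for every $\Phi$ that satisfies Condition 1.*

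The exceptional set does not depend on $\Phi$, so the confounding may be chosen with knowledge of the network. For example, take a large $d$-regular graph with $|\partial W|>d$ whenever $2\le|W|\le p/2$, and put $r=d+1$. Theorem 2 applies as long as $m\le p/2$. Identification therefore survives the corruption of a constant fraction of every row of $\Sigma$.

### 3·2. *Minimax rate for locally tree-like networks*

Define
$$\epsilon_n=\lambda h^{\alpha},\qquad \epsilon_*=\frac{\min\{g,(gn)^{1/2}\}^{\alpha}}{n^{1/2}(\log g)^{3+\beta}} .$$

**Theorem 3.** *Uniformly over $\Theta_g$, with probability $1-O(p^{-1})$,*
$$\|\hat\Omega-\Omega\|_2\le C\min(1,\epsilon_n\log g).$$

**Theorem 4.** *Let $d\ge b+1$, let $K$ be sufficiently large in terms of $b$ and $\kappa$, and let $g$ exceed a sufficiently large constant. Suppose that some $(b+1)$-regular bipartite graph on $p$ vertices meets the cycle requirement of Condition 4. Then*
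$$\inf_{\check\Omega}\sup_{\Theta_g}\operatorname{pr}\{\|\check\Omega-\Omega\|_2\ge c\min(1,\epsilon_*)\}\ge1/4,$$
*where the infimum is over all estimators based on $y_1,\ldots,y_n$.*

The required graph exists whenever $p$ is a multiple of four that exceeds a fixed power of $g$: take the bipartite double cover of a graph of Erdős & Sachs (1963). Up to powers of $\log p$ and $\log g$, and truncation at one, the minimax rate is therefore
$$n^{-1/2}\min\{g,(gn)^{1/2}\}^{\min(\beta,\,2\beta-1)} .$$

The form of this rate can be explained as follows. About $b^R$ genes lie at distance $R$ from a given gene, and each has covariance about $\rho^R$ with it. If $b\rho<1$, the total signal decreases with distance, so one uses the nearest shell that outnumbers the confounded entries. If $b\rho>1$, the total signal increases, so one moves outwards until sampling noise matches the bias. For $g>n$, the bound on $\|\Phi\|_2$ limits that bias further.

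## 4. Graphical model selection consistency

Let $\chi=\alpha/\max(1-\alpha,1/2)$.

**Theorem 5.** (i) *If $n\ge Cg^{\chi}\log p$, then $\hat G$ is the signed graph of $\Omega$ with probability $1-O(p^{-1})$, uniformly over $\Theta_g$.*

(ii) *Under the assumptions of Theorem 4, if $n\le g^{\chi}/(\log g)^{C}$, then every estimator of $G$ errs with probability at least $1/4$ somewhere in $\Theta_g$.*

(iii) *Under Conditions 1–4 with $r=d$, all genes are well connected and $\mu\ge cg^{-\beta}$. Hence, with $\tau$ as in Theorem 1, $\tilde G=G$ with probability $1-O(p^{-1})$ if $n\ge Cg^{2\beta}\log p$.*

Table 1. *Sample size for graph recovery, up to logarithmic factors*

| Range of $\beta$ | Sample size | Range of $\kappa$ when $b+1=10$ |
|---|---|---|
| $\beta\ge1$ | $g^{2\beta}$ | up to 0·100 |
| $3/4\le\beta\le1$ | $g^{4\beta-2}$ | 0·100 to 0·144 |
| $1/2<\beta\le3/4$ | $g^{(2\beta-1)/(2-2\beta)}$ | 0·144 to 0·167 |

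The first transition in Table 1 is at $(b+1)\kappa=1$. For weaker interactions, the polynomial-time procedure attains the optimal exponent, without normality or a bound on $\|\Phi\|_2$. As $\kappa$ increases to $1/(2b^{1/2})$, the exponent $\chi$ tends to zero, and the tolerable value $g\asymp(n/\log p)^{1/\chi}$ becomes an arbitrarily large power of $n/\log p$.

## 5. Extension

Condition 1 fails in the presence of regulatory hotspots or extensive linkage. Genotypes, when available, can be used to restore it. Fit any regression on an independent sample, so that the residuals follow (1) with $f$ replaced by the prediction error. The proof of Theorem 1 uses Condition 1 only through (A1) below. That bound remains valid if each row of $\Phi$ has at most $g$ entries exceeding $\lambda$ in absolute value. Thus, provided the residuals satisfy Condition 3, the first stage may fail for $g$ unknown partners of every gene.

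Three questions remain open here: the exact logarithmic factors, the treatment of unbounded degrees, and whether the exponent $\chi$ can be attained in polynomial time when $\beta<1$.

## Appendix

### *Proofs for general networks*

*Proof of Theorem* 1. By Bernstein's inequality, $|S-\Sigma-\Phi|_\infty\le\tau/(d+1)$ with probability $1-O(p^{-1})$. On this event,
$$|(S-\Sigma)v|_{((d+1)g)}\le\tau|v|_\infty\qquad(|v|_0\le d+1). \tag{A1}$$
The rest of the proof is deterministic. We repeatedly use $|w+w'|_{(j+j')}\le|w|_{(j)}+|w'|_{(j')}$.

We first show that a set is tight if and only if it is blocked. If $W$ blocks $A$, then $|N[W]\setminus A|<|W|$. Hence some $w\ne0$ supported on $W$ has $v=\Omega w$ supported on $A$. Since $|\Sigma v|_{(r)}=0$, (A1) shows that $A$ is tight. Conversely, (2) and (A1) give
$$|\Sigma v_A|_{(m-1)}\le2\tau<\mu, \tag{A2}$$
so a tight set is not free.

In particular, Step 1 discards exactly the small components. Blocking sets may now be taken to avoid these components, since deleting them from $W$ preserves (5).

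Let $A$ be retained and blocked by $W$. Every subset of $N[W]$ of size $|\partial W|+1$ is blocked. One such subset lies in $A$, and by Step 2 it equals $A$. If $N[W]\ne A$, exchanging one element gives another tight set, contrary to Step 2. Thus $|N[W]|=|\partial W|+1$, so $W=\{i\}$ and $A=N[i]$.

The vector $v'=v_A-(v_A)_i\omega_i/\omega_{ii}$ is supported on $A\setminus\{i\}$, which is free by Step 2. Also, $\Sigma v'$ and $\Sigma v_A$ differ in at most one coordinate. Hence (A2) gives $|v'|_\infty\le2\tau/\mu$. It follows that $|(v_A)_i|\ge1/(2K^2)$, and (i) follows.

For (ii), let $i$ be well connected. The set $N[i]$ is blocked by $\{i\}$. Suppose that $W$ blocks a set $A'\ne N[i]$ with $|A'|\le d_i+1$ and $|A'\setminus N[i]|\le1$. Then $W\ne\{i\}$, so $W'=W\cup\{i\}$ has between 2 and $r+1$ elements. If $i\in W$, then $|\partial W'|\le d_i$ by (5). If $i\notin W$, then $|N[i]\cap N[W]|\ge|\partial W|$, and
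$$|\partial W'|=|N[W]|+|N[i]|-|N[i]\cap N[W]|-|W|-1\le d_i .$$
Both cases contradict the choice of $i$.

For (iii), the sets $N[i]$ are distinct, since $N[i]=N[j]$ would give $|\partial\{i,j\}|<d_i$. Exactly $p$ sets are therefore retained. Condition 2 gives $|\omega_{ij}|\le(1-K^{-2})(\omega_{ii}\omega_{jj})^{1/2}$ for $i\ne j$. By (i),
$$|(v_{N[i]})_j/(v_{N[i]})_i|<(\omega_{jj}/\omega_{ii})^{1/2}\qquad(j\ne i).$$
The right-hand sides multiply to one over any permutation, so the correct assignment is the unique maximizer. Thus $\tilde G=G$, and bounded degree gives $\|\tilde B-B\|_2\le C\tau/\mu$. The same bound holds for the inverses, because $\|B^{-1}\|_2\le K^2$.

Put $s_i=1/\omega_{ii}$, so that $\Sigma e_i=s_iB^{-1}e_i$. As $\mu\le C$, the criterion in Step 3 is at most $C\tau/\mu$ at $s_i$, and hence also at $\tilde s_i$. Therefore
$$|\tilde s_i-s_i|\,|\tilde B^{-1}e_i|_{(2g)}\le C\tau/\mu .$$
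Since $\{i\}$ is free, $|\tilde B^{-1}e_i|_{(2g)}\ge\mu/K-C\tau/\mu$, which is at least $\mu/(2K)$ when $\lambda\le c\mu^2$. This proves the bound for $\tilde\Omega$. □

*Proof of Theorem* 2. A minor of $\Omega$ whose nonzero pattern has a perfect matching is a nonzero polynomial in the entries. Indeed, a term of its expansion is a disjoint union of directed paths and cycles, and the row and column sets force the directions of the paths. Terms with the same monomial thus differ only by reversal of cycles, which preserves the sign. Exclude the null set on which one of these polynomials vanishes.

Let $v\ne0$ be supported on $A$, where $|A|\le d+1$. Suppose that $w=\Sigma v$ has support $W$ with $|W|\le m$. We show that $A$ is blocked.

Put $Z=N[W]\setminus A$, so that $\Omega_{ZW}w_W=0$. By König's theorem, the nonzero entries of $\Omega_{ZW}$ are covered by rows $Z_1$ and columns $W_1$ such that $W_1$ is matched into $Z\setminus Z_1$ and $Z_1$ into $W\setminus W_1$. The rows $Z\setminus Z_1$ vanish outside $W_1$ and have rank $|W_1|$. Hence $w_{W_1}=0$, so $W_1$ is empty. No row of $\Omega_{ZW}$ is zero, so $Z_1=Z$ and the matrix has full row rank. Its kernel is nontrivial, so $|Z|<|W|$, that is, $|A\cap N[W]|>|\partial W|$.

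It follows that $|\partial W|\le d$, so each component $W'$ of $W$ has at most $r/(d+1)$ genes. Each component meets $A$, because $w_{W'}^{\rm T}v_{W'}=w_{W'}^{\rm T}\Omega_{W'W'}w_{W'}>0$. Thus $|W|\le r$, and $A$ is blocked.

Consequently $|\Sigma v|_{(m)}>0$ for every nonzero $v$ supported on a free set. Compactness gives $\mu>0$. The last assertion follows from the proof of Theorem 1 with $\tau=0$. □

### *Proofs of the upper bounds for tree-like networks*

Assume Conditions 2 and 4. Let $R\ge2$ satisfy $M=b^{R-1}\le2bmg$, so that $R\le C\log g$ and $\rho^R=\rho M^{-\beta}$. Put $\theta=1-K^{-2}$. Take $\ell$ to be a large even constant multiple of $R$, so that $\theta^{\ell/2-R}/\rho^R$ is below any prescribed constant. Choose $C_0$ so that all cycles are longer than $(d+1)\ell$.

Fix a directed edge leaving a gene $a$. Its *branch* $T$ is the set of endpoints of paths of length $1,\ldots,\ell$ that start with this edge. Let $O$ be the complement of $T\cup\{a\}$. The set $T\cup\{a\}$ induces a tree, and only $a$ and the vertices at depth $\ell$ have neighbours in $O$. If $(\Omega w)_T=0$, then
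$$w_T=\psi w_a+Pw_O,\qquad \psi=-B_{TT}^{-1}B_{Ta},\qquad P=-B_{TT}^{-1}B_{TO}. \tag{A3}$$

**Lemma A1.** *A submatrix of $B_{TT}^{-1}$ whose row and column sets are at distance at least $j$ has norm at most $C\theta^j$. The rows of $P$ at depth at most $j$ form a matrix of norm at most $C\theta^{\ell-j}$. The instrument $t$ of the edge satisfies $t_l\psi_l\ge c\rho^R$ on its support.*

*Proof.* The first two claims follow from the expansion $\Omega_{TT}^{-1}=K^{-1}\sum_{j\ge0}(I-\Omega_{TT}/K)^j$; compare Demko et al. (1984).

Let $T_x$ be the subtree of $T$ rooted at $x$, and put $\gamma_x=(B_{T_xT_x}^{-1})_{xx}>0$. Set $\psi_a=1$. If $x'$ is the parent of $x$, block elimination gives
$$\psi_x=-B_{xx'}\gamma_x\psi_{x'},\qquad \gamma_x^{-1}=1-\sum_{x''\text{ child of }x}\frac{\omega_{xx''}^2}{\omega_{xx}\omega_{x''x''}}\gamma_{x''}. \tag{A4}$$
This shows that $\psi_l$ has sign $t_l$.

Put $\nu=b\rho^2<1$, so that $b\kappa^2=\nu/(1+\nu)^2$. Induction from the leaves shows that, at depth $\ell-j$,
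$$\gamma_x\ge(1+\nu)(1-\nu^{j+1})/(1-\nu^{j+2}).$$
Along a path of length $R$ from $a$, the product of these bounds is at least $(1-\nu)(1+\nu)^R$. The product of the $|B_{xx'}|$ is at least $\kappa^R/K$. Finally, $\kappa(1+\nu)=\rho$. □

**Lemma A2.** *Let $1\le|v|_0\le d+1$ and $w=\Sigma v$. There are a set $I$ of at most $d$ genes, an instrument $t$ and a sign $s$ such that $\delta=|w_{I^c}|_2$ has the following properties:*

(i) *$st_lw_l\ge c\rho^R\delta$ on the support of $t$;*

(ii) *if $\delta<|v|_2/K$, then $d_i+1\le|v|_0$ for every $i\in I$, with strict inequality if $|I|\ge2$;*

(iii) *if the support of $v$ is free with $r=d$, then $\delta\ge c|v|_2$.*

*Proof.* Let $A$ be the support of $v$. Start with the forest $F$ that has vertex set $A$ and no edges. While two vertices of $F$ are joined by a path of length at most $\ell$ with no edge or interior vertex in $F$, add that path. Each addition merges two components, since otherwise it creates a cycle of length at most $(d+1)\ell$. The process therefore ends with a forest whose leaves all lie in $A$.

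Let $I$ be the set of vertices all of whose edges in $G$ belong to $F$. They have degree at least three in $F$, so $|I|\le d$.

Let $w'$ equal $w$ outside $I$ and zero on $I$. Then $\Omega w'$ is supported on $A^*=A\cup N[I]$, a subset of $F$ of bounded size. We have
$$\delta^2/K\le w'^{\rm T}\Omega w'\le K\delta|w'_{A^*}|_2 .$$
Hence, if $\delta>0$, some $a\in A^*\setminus I$ has $|w_a|\ge c\delta$. Choose an edge at $a$ that is not in $F$. Its branch avoids $F$, since otherwise another path could be added. Applying (A3) and Lemma A1 to $w'$ gives
$$|w_l-\psi_lw_a|\le C\theta^{\ell-R}\delta$$
at depth $R$. By the choice of $\ell$, this proves (i). If $\delta=0$, then $w$ vanishes outside $I$, and (i) holds for any edge outside $F$ at a vertex of $F$ of degree at most one.

If $A\cap I$ is empty, then $|v|_2^2/K\le v^{\rm T}w\le|v|_2\delta$. Under the hypothesis of (ii), therefore, $A$ contains a vertex of $I$ as well as all the leaves. For $i\in I$, the forest has at least $d_i$ leaves, and at least $d_i+1$ if $|I|\ge2$. This proves (ii).

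For (iii), freeness gives $|N[W]\setminus A|\ge|W|$ for all $W\subset I$. By Hall's theorem, $I$ can be matched to a set $Z\subset N[I]\setminus A$. Each nonzero term of $\det\Omega_{ZI}$ consists of fixed points, transpositions, and disjoint paths in $F$ from $I\setminus Z$ to $Z\setminus I$. In a forest, the net flow across an edge is determined by the numbers of sources and sinks on either side. Thus the paths are the same in every term.

Up to sign, the determinant is therefore a product of edge entries times a principal minor of $\Omega$. Its absolute value is at least $c$, so $\|\Omega_{ZI}^{-1}\|_2\le C$. Since $\Omega_{ZI}w_I=-(\Omega w')_Z$, we obtain $|w_I|_2\le C\delta$ and hence $|v|_2\le C\delta$. □

The next inequality, unlike the Hanson–Wright inequality, has no term involving the spectral norm of $H$. This permits a union bound over all graphs when $p\gg n$.

**Lemma A3.** *Let $y\sim N(0,\Psi)$ with $\|\Psi\|_2\le2K$. Let $V$ have orthonormal columns, and let $H$ have the same dimensions. For $u>0$,*
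$$\operatorname{pr}\left[\operatorname{tr}\{V^{\rm T}(S-\Psi)H\}\ge u,\ \operatorname{tr}(H^{\rm T}SH)\le4K\|H\|_F^2\right]\le\exp\left(-\frac{nu^2}{64K^2\|H\|_F^2}\right).$$

*Proof.* Write $y=\Psi^{1/2}\xi$ with $\xi$ standard normal. For $x>0$, define symmetric matrices $Q_0$ and $Q$ by
$$\xi^{\rm T}Q_0\xi=x\,y^{\rm T}VH^{\rm T}y,\qquad \xi^{\rm T}Q\xi=\xi^{\rm T}Q_0\xi-2Kx^2|H^{\rm T}y|_2^2 .$$
Then $Q\preceq Q_0$. Completing the square gives $\xi^{\rm T}Q\xi\le|V^{\rm T}y|_2^2/(8K)$, so $Q\preceq I/4$. For every real $s$,
$$-\tfrac12\log\{1-2\min(s,1/4)\}\le s+2s^2 .$$
Comparison of the ordered eigenvalues of $Q$ and $Q_0$ now yields
$$\log E\exp(\xi^{\rm T}Q\xi)\le\operatorname{tr}Q_0+2\|Q_0\|_F^2\le x\operatorname{tr}(V^{\rm T}\Psi H)+8K^2x^2\|H\|_F^2 .$$
By Markov's inequality, the probability in the lemma is at most $\exp\{-n(xu-16K^2x^2\|H\|_F^2)\}$. Optimize over $x$. □

*Proof of Theorems* 3 *and* 5(i). The bound $\|\hat\Omega-\Omega\|_2\le K$ always holds, so for Theorem 3 we may assume that $\epsilon_n\le c$. The hypothesis of Theorem 5(i) also implies this, because $\epsilon_n=\min(\lambda g^\alpha,\lambda^{1-\alpha}g^{\alpha/2})$. Then $\lambda\le c$, and $h=g$ if $\beta\ge1$. For every $\beta$,
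$$M\ge2m,\qquad M^{1/2}\le Ch,\qquad h\lambda M^{\beta-1}\le C\epsilon_n . \tag{A5}$$

*Step* 1: *the true pair is feasible.* Put $\Delta=S-\Sigma-\Phi$. Bernstein's inequality gives $|\Delta|_\infty\le C_1\lambda$ with probability $1-O(p^{-1})$. The true graph has at most $dp$ instruments, so a chi-squared bound shows that it is admissible except with probability $dp\,e^{-n/8}$.

At most $p^{CD}$ signed graphs lie at distance $D$ from $G$. For each, there are at most $p^{Cs}$ ways to choose $s$ genes together with an instrument and a sign for each gene. Apply Lemma A3 with the signed unit vectors as the columns of $V$, the instruments as the columns of $H$, and $u=C_1(s+D)M^{1/2}\lambda$. Since $\|H\|_F^2=sM$, the probability that the graph is admissible and this choice violates (4) is at most $p^{-cC_1^2(s+D)}$.

Summing over $s\ge1$ and $D\ge0$ proves feasibility with probability $1-O(p^{-1})$. We work on this event. Put $D=D(G,\hat G)$, and let $\phi_j$ be the sum of $\phi_j(G',\Delta')$ over $G'\in\{G,\hat G\}$ and $\Delta'\in\{\Delta,\hat\Delta\}$. Both pairs are feasible, so
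$$\sum_{j\in J}\phi_j\le C(|J|+D)h\lambda\quad\text{for all }J. \tag{A6}$$

*Step* 2: *a bound on the signal along an instrument.* Suppose that $w=\pm(\hat\Delta-\Delta)v+\xi$, where $|v|_0\le d+1$, $|v|_\infty\le K$, $|\xi|_0\le m$ and $|\xi|_2\le C$. Suppose also that an instrument $t$ of $G$ or $\hat G$ and a sign $s$ satisfy $st_lw_l\ge c\rho^R\delta$ on the support of $t$. Then
$$c\,\delta M^{1-\beta}\le K\sum_{j:\,v_j\ne0}\phi_j+Ch\lambda . \tag{A7}$$
To see this, first sum $st_lw_l$ over the support of $t$ and use $|\xi|_1\le Cg^{1/2}$. This gives (A7) with last term $Cg^{1/2}$. Alternatively, sum over the at least $M/2$ coordinates of that support where $\xi_l=0$. The omitted coordinates of $(\hat\Delta-\Delta)v$ contribute at most $Cg\lambda$, which gives (A7) with last term $Cg\lambda$. Finally, $h\lambda=\min(g\lambda,g^{1/2})$.

*Step* 3: *a wrong graph produces many signals.* Write $\hat\Sigma=\hat\Omega^{-1}$, $U=\hat\Sigma\Omega$ and $\hat U=\Sigma\hat\Omega=U^{-1}$. Apply Lemma A2 to the matrix $\hat\Omega$ with $v=\omega_j$, obtaining $I_j$ and $\delta_j$. Apply it to $\Omega$ with $v=\hat\omega_j$, obtaining $\hat I_j$ and $\hat\delta_j$. Put $c_1=1/(2dK^2)$, $\eta=c_1\kappa/(2K^2)$ and
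$$\mathcal J=\{j:\max(\delta_j,\hat\delta_j)>\eta\}.$$
We claim that $D\le C|\mathcal J|$.

Let $j\notin\mathcal J$. We have $\sum_i\hat U_{ji}U_{ij}=1$, and the terms outside $I_j$ contribute at most $K^2\eta\le1/2$. Hence some $i=\pi(j)\in I_j$ has $|U_{ij}|\ge c_1$ and $|\hat U_{ji}|\ge c_1$. Since $\|U\|_2\le K^2$, each $i$ is the image of at most $C$ indices $j$. Call $j$ ordinary if neither $j$ nor $\pi(j)$ is in $\mathcal J$. All but $C|\mathcal J|$ genes are ordinary.

Let $j$ be ordinary and $i=\pi(j)$. Then $j\in\hat I_i$, because $|\hat U_{ji}|>\hat\delta_i$. Two applications of Lemma A2(ii) give $\hat d_i\le d_j\le\hat d_i$. Equality forces $I_j=\{i\}$, so
$$|\omega_j-U_{ij}\hat\omega_i|_2\le K\delta_j . \tag{A8}$$
The nonzero entries of $\omega_j$ and $U_{ij}\hat\omega_i$ have absolute value at least $c_1\kappa/K>K\eta$. These vectors therefore have the same signs, and $N[j]=\hat N[i]$.

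Now suppose that $j$ and all its neighbours are ordinary, but $i\ne j$. Choose a neighbour $j'\ne i$ of $j$ in $G$. In $\hat G$, both $j$ and $j'$ are neighbours of $i$, and both belong to $\hat N[\pi(j')]$. Since $\hat G$ has no cycle of length three or four, $\pi(j')=i$. Then $N[j']=N[j]$, which gives a triangle in $G$. This contradiction shows that $i=j$. The diagonal entries in (A8) give $U_{jj}>0$, so the signed neighbourhoods of $j$ agree. The claim follows.

*Step* 4: *recovery of the graph and of $B$.* Since $\Sigma-\hat\Sigma=\hat\Delta-\Delta+\hat\Phi-\Phi$,
$$\Sigma\hat\omega_j=(\hat\Delta-\Delta)\hat\omega_j+\{e_j+(\hat\Phi-\Phi)\hat\omega_j\},$$
and there is a symmetric identity for $\hat\Sigma\omega_j$. By Lemma A2(i), inequality (A7) thus applies to both $\hat\delta_j$ and $\delta_j$.

Sum (A7) over $\mathcal J$, using the larger of the two values. Each gene lies in boundedly many of the supports involved, so (A6) and Step 3 give
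$$\eta|\mathcal J|M^{1-\beta}\le C|\mathcal J|h\lambda .$$
By (A5), $\mathcal J$ is empty when $\epsilon_n$ is small. Hence $D=0$, which proves Theorem 5(i).

With $D=0$, (A5)–(A7) give $\delta_j\le C\epsilon_n$ for every $j$. Then (A8) yields $\|\hat B-B\|_2\le C\epsilon_n$.

*Step* 5: *the diagonal.* We may assume that $R\epsilon_n\le c$, since otherwise Theorem 3 is trivial. Fix a gene $a$ and an edge leaving it, with instrument $t$. Put
$$u=\Sigma e_a/\sigma_{aa}=B^{-1}e_a/(B^{-1})_{aa},$$
and define $\hat u$ likewise. Then $|\hat u-u|_2\le C\epsilon_n$. By (A3) and Lemma A1, $t_lu_l\ge|\psi_l|/2\ge c\rho^R$ on the support of $t$.

Each factor $B_{xx'}\gamma_x$ in (A4) is bounded away from zero, and changes by at most $C\epsilon_n$ when $B$ is replaced by $\hat B$. Thus $|\hat\psi_l-\psi_l|\le CR\epsilon_n|\psi_l|$. Also,
$$\hat P-P=-\hat B_{TT}^{-1}\{(\hat B-B)_{TO}+(\hat B-B)_{TT}P\}.$$
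The matrix in braces has norm at most $C\epsilon_n$. Its rows at depth at most $\ell/2$ form a matrix of norm at most $C\epsilon_n\theta^{\ell/2}$. By Lemma A1, row $l$ of $\hat P-P$ has norm at most $C\epsilon_n\theta^{\ell/2-R}$. Subtracting the two versions of (A3) gives
$$|\hat u_l-u_l|\le CR\epsilon_n|u_l|$$
on the support of $t$.

Put $\delta=|\hat\sigma_{aa}-\sigma_{aa}|$, and suppose that $\delta$ exceeds a large multiple of $R\epsilon_n$. Then $w=(\Sigma-\hat\Sigma)e_a=\sigma_{aa}u-\hat\sigma_{aa}\hat u$ meets the hypotheses of Step 2 with $v=e_a$. This gives $\delta\le C\epsilon_n$, a contradiction. Hence $\delta\le CR\epsilon_n$.

Finally, $\omega_{aa}=(B^{-1})_{aa}/\sigma_{aa}$ and $\Omega=\operatorname{diag}(\omega_{aa})B$. Therefore $\|\hat\Omega-\Omega\|_2\le CR\epsilon_n\le C\epsilon_n\log g$. □

*Proof of Theorem* 5(iii). The degree and cycle requirements exclude small components. If $2\le|W|\le d+1$, the edges that meet $W$ form a forest in which every vertex of $W$ has degree at least three. Its leaves lie in $\partial W$ and number more than $d_i$ for each $i\in W$. Thus all genes are well connected.

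Take the smallest $R$ with $b^{R-1}>m$. For $v$ supported on a free set, Lemma A2(i) and (iii) give
$$|\Sigma v|_{(m)}\ge c\rho^R|v|_2\ge cg^{-\beta}|v|_\infty .$$
Now apply Theorem 1. □

### *Proofs of the lower bounds*

Marcus et al. (2015) proved that every $(b+1)$-regular graph has a signed adjacency matrix $\mathcal A$ whose eigenvalues are at most $2b^{1/2}$. For a bipartite graph the spectrum is symmetric, so $\|\mathcal A\|_2\le2b^{1/2}$. Apply this to the graph in Theorem 4 and set $\Omega=I-\kappa\mathcal A$. Its eigenvalues lie in $[1-2\kappa b^{1/2},2]$. Constants in the next lemma depend only on $b$ and $\kappa$.

**Lemma A4.** *Let $u=e_1$ or $u=e_1-e_2$, let $|\epsilon|\le\min(1,c_*\epsilon_*)$ with $c_*$ sufficiently small, and put $\Sigma'=(I+\epsilon uu^{\rm T})\Sigma(I+\epsilon uu^{\rm T})$. There are random matrices $\Phi$ and $\Phi'$, both satisfying Condition 1 and lying between $0$ and $KI$, such that the mixtures of $N(0,\Sigma+\Phi)^{\otimes n}$ and of $N(0,\Sigma'+\Phi')^{\otimes n}$ are within total variation distance $1/2$.*

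*Proof.* We have $\Sigma'-\Sigma=u\zeta^{\rm T}+\zeta u^{\rm T}$, where $\zeta=\epsilon\Sigma u+\epsilon^2(u^{\rm T}\Sigma u)u/2$. Put
$$h_0=\min\{g,(gn)^{1/2}\},\qquad a=\frac{h_0}{12gn^{1/2}}=\frac{\min(n^{-1/2},g^{-1/2})}{12},\qquad L=\lceil3\log_2g\rceil .$$
Here let $R$ be the smallest integer with $b^R\ge h_0^2$.

*Step* 1: *decomposition of $\zeta$.* Fix a gene $i$. Define a vector $w$ whose entry at distance $j\le R$ from $i$ is $\rho^j(1+b\rho^2)/(1-\rho^2)$ times the product of the entries of $\mathcal A$ along the path. Let $w$ vanish at larger distances. By (3), $\Omega w-e_i$ is supported at distances $R$ and $R+1$, where its entries are $O(\rho^R)$. Hence $|\Sigma e_i-w|_2\le C(b\rho^2)^{R/2}$.

We can therefore write $\zeta=\zeta'+\zeta''$ with
$$|\zeta''|_2\le C|\epsilon|h_0^{1-2\beta}\le Cc_*n^{-1/2}, \tag{A9}$$
where the last inequality uses $\alpha\le2\beta-1$. The support of $\zeta'$ splits into groups $j=0,\ldots,R$, with at most $Cb^j$ entries of size at most $C|\epsilon|\rho^j$ in group $j$. In particular, $|\zeta'|_0\le Cg^2$ and $|\zeta'|_2\le C$.

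Put $\pi_l=\min(1,L^2|\zeta'_l|/a)$. If $\beta\ge1$, the inequality $\min(1,x)\le x^{1/\beta}$ gives
$$\sum_l\pi_l\le C(R+1)(L^2|\epsilon|/a)^{1/\beta}\le Cc_*^{1/\beta}g .$$
If $\beta<1$, then
$$\sum_l\pi_l\le C(R+1)(L^2|\epsilon|/a)h_0^{2-2\beta}\le Cc_*g .$$
In both cases $\sum_l\pi_l\le g/12$ when $c_*$ is small.

*Step* 2: *moment matching.* We construct random vectors $X$ and $X'$, each with independent coordinates. If $|\zeta'_l|>a$, set $X_l=X'_l=\zeta'_l$ and call the coordinate active.

Otherwise, use Markov's polynomial inequality $\|P'\|_\infty\le L^2\|P\|_\infty/a$, valid on $[-a,a]$ for polynomials of degree at most $L$. It shows that the functional $P\mapsto P(\zeta'_l)-P(0)$ has norm at most $L^2|\zeta'_l|/a$. By the Hahn–Banach theorem, the functional is represented by a signed measure $\Lambda^+-\Lambda^-$ on $[-a,a]$ whose total variation obeys the same bound. Taking $P=1$ shows that the two parts have a common mass $s$. Let
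$$X_l\sim(\delta_0+\Lambda^+)/(1+s),\qquad X'_l\sim(\delta_{\zeta'_l}+\Lambda^-)/(1+s),$$
where $\delta_x$ is a point mass. These two laws have the same first $L$ moments. Call a coordinate active when it is drawn from $\Lambda^\pm$; this has probability at most $\pi_l$.

Consider any hybrid vector that takes some coordinates from $X$ and the others from $X'$. By Chernoff's bound, it has at most $g/2$ active coordinates except with probability $2^{-g/2}$. In that case its norm is at most $|\zeta'|_2+1$, even after one coordinate is replaced by any point of $[-a,a]$.

Choose a constant $C_*\ge|\zeta'|_2+|\zeta''|_2+1$ and define
$$\Phi(\xi)=(1+3C_*)I+u\xi^{\rm T}+\xi u^{\rm T}.$$
For $|\xi|_2\le C_*$, we have $I\preceq\Phi(\xi)\preceq(1+6C_*)I\preceq KI$. Let $Q_\xi=N\{0,\Sigma+\Phi(\xi)\}^{\otimes n}$ for such $\xi$, and let $Q_\xi=Q_0$ otherwise.

*Step* 3: *replacement of one coordinate.* Fix an event $\mathcal E$ and a coordinate $l$ with $0<|\zeta'_l|\le a$. Condition on the other coordinates of a hybrid, with at most $g/2$ of them active. Let $F(x)=Q_\xi(\mathcal E)$ when $\xi_l=x$.

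The covariance depends on $x$ through a matrix of rank at most two. After whitening at $x=0$ and rotating, $x$ enters the joint density only through $2n$ univariate normal densities with variances $1+xs_j$, where $|s_j|\le3$.

For complex $z$ with $|z-1|\le t<1$, the normal density with variance $z$ has $L_1$ norm
$$(|z|/\operatorname{Re}z)^{1/2}\le(1-t^2)^{-1/4}.$$
Hence $F$ extends from $[-a,a]$ to a holomorphic function on $|x|\le1/(6n^{1/2})$, with modulus at most $\{1-1/(4n)\}^{-n/2}\le2$. By Cauchy's estimates, $F$ is within $2^{1-L}$ of a polynomial of degree $L$ on $[-a,a]$.

Replacing $X_l$ by $X'_l$ thus changes the unconditional probability of $\mathcal E$ by at most $2^{2-L}+2^{-g/2}$. Summing over the support of $\zeta'$, the total variation distance between $EQ_X$ and $EQ_{X'}$ is at most
$$Cg^2(g^{-3}+2^{-g/2}).$$

*Step* 4: *conclusion.* Condition each of $X$ and $X'$ on having at most $g/2$ active coordinates. This changes each mixture by at most $2^{-g/2}$. Set $\Phi=\Phi(X)$ and $\Phi'=\Phi(X'-\zeta')$. Both arguments have at most $g/2$ nonzero entries and norm at most $C_*$. Both matrices therefore have at most $g/2+3\le g$ nonzero entries per row and the required spectrum.

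We have $\Sigma'+\Phi'=\Sigma+\Phi(X'+\zeta'')$. For covariances bounded below by $I$, the Kullback–Leibler divergence between centred normal laws is at most half their squared Frobenius distance. By Pinsker's inequality and (A9), $Q_{X'}$ and $Q_{X'+\zeta''}$ are within total variation distance $Cc_*$. The sum of all these errors is at most $1/2$ when $g$ is large and $c_*$ is small. □

*Proof of Theorems* 4 *and* 5(ii). Take $u=e_1$ and $\epsilon=\min(1,c_*\epsilon_*)$ in Lemma A4. Then $\Omega'=\Sigma'^{-1}$ has the same graph and partial correlations as $\Omega$, and it satisfies Condition 2 for large $K$. Moreover,
$$\omega_{11}-\omega'_{11}=1-(1+\epsilon)^{-2}\ge\epsilon/2 .$$
Every test between the two mixtures has error probabilities that sum to at least $1/2$. This proves Theorem 4.

Next take $u=e_1-e_2$ and $\epsilon=-1$, which exchanges genes 1 and 2. The graph changes, since two vertices with the same neighbours apart from each other would lie on a cycle of length four. Lemma A4 applies if $c_*\epsilon_*\ge1$. Now
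$$n^{-1/2}h_0^\alpha=\min\{g^\alpha n^{-1/2},\ g^{\alpha/2}n^{(\alpha-1)/2}\}.$$
If $\alpha\ge1$, the second term is at least $g^{1/2}$ and $\chi=2\alpha$. If $\alpha<1$, then $\chi=\min\{2\alpha,\alpha/(1-\alpha)\}$. In both cases, $n\le g^\chi/(\log g)^C$ with $C$ and $g$ large implies $c_*\epsilon_*\ge1$. This proves Theorem 5(ii). □
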